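# Path replacement without idempotence: finite tests for flows over countable monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path replacement principle of Meyer, Wies, and Wolff reduces equality of the transfer functions of two flow graphs to a finite test. It assumes distributive, decreasing edge functions and an idempotent addition. We show that idempotence can be dropped for every countable flow monoid, and more generally for every product of countable and idempotent flow monoids. It suffices to inspect simple paths and simple paths with one cycle inserted. Under the same assumptions, contextual equivalence is expressed by a universal formula of polynomial size. For arbitrary flow monoids, we characterize the classes of distributive, decreasing functions on which the test is correct, and we show that the other classes admit no uniform finite path formula. As an application, we prove that the footprints of an update to a finite path-counting flow, if any exist, are the vertex covers of a graph.

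**Keywords:** Separation logic · Flow framework · Algebraic path problems

## 1 Introduction

The flow framework [8, 9, 11] lets separation logic proofs express global properties of a graph by conditions on single nodes. To frame away part of the graph during an update, a verifier must show that the updated region interacts with its surroundings as before. Meyer, Wies, and Wolff [11] automate this step when flow values have an idempotent addition. This excludes flows that count, such as the path-counting flow used to specify trees. This paper extends their result to such flows.

**Background.** A flow graph receives values from a commutative monoid as *inflow*, transforms them along its edges, and adds them at its nodes. The least solution of the resulting equations is its *flow*. Its *transfer function* sends each inflow to the values that then leave the graph. Two graphs with the same nodes and inflow are *contextually equivalent* if their transfer functions agree at and below that inflow. Such graphs compose with the same frames [11]. A *footprint* of an update is a region that is replaced by a contextually equivalent one while the rest stays unchanged.

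**Tests for equivalence.** If the edge functions are distributive, a transfer function is a sum over all paths. A cyclic graph has infinitely many of them. The main result of [11], the *path replacement principle*, shows that for idempotent addition it suffices to compare paths that start at modified nodes. If the edge functions are also decreasing, simple paths suffice and the test is finite.

Without idempotence this test is unsound. Adding a self-loop to a node changes no simple path, but it can raise a path count from $1$ to $\infty$. The example also shows that no fixed number of fixed point iterations can replace the test. The path sums of [9] do allow non-idempotent addition, but they rely on acyclicity assumptions.

**Contributions.** We assume distributive edge functions throughout.

Our main result is a finite, sound, and complete replacement test for decreasing edge functions over any product of countable and idempotent flow monoids (Theorem 3). The graphs may be cyclic and the edge functions need not commute. Every flow monoid whose elements all have finite representations is covered. For idempotent addition, the test specializes to that of [11].

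The result rests on an algebraic fact. Over these monoids, every distributive, decreasing function $f$ satisfies
$$
id+f+f^2+f^3+\cdots \;=\; id+f+f+f+\cdots .
$$
A violation of this identity produces continuum many monoid elements (Theorem 1).

We then derive three further results.

- Under the same assumptions, contextual equivalence is expressed by a universal formula of polynomial size, although there may be exponentially many simple paths (Theorem 4).
- Over any flow monoid, a composition-closed class of decreasing functions either admits our test or has no uniform finite path formula, even for a single loop (Theorem 5).
- For finite path counts and similar flows, footprints are determined by pairs of nodes (Theorem 6). Minimum footprints can therefore be approximated within a factor of two, and computed with a cost exponential only in their size. The algorithm of [11] has no size guarantee and may fail when a footprint exists.

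All proofs are in the appendix.

## 2 Flow Graphs and Path Sums

We use the definitions of [11]. In a commutative monoid $(\mathbb M,+,0)$, write $m\le m'$ if $m'=m+d$ for some $d$. The monoid is a *flow monoid* if $\le$ is a partial order, ascending sequences have least upper bounds, and addition preserves these bounds. Sums and the order extend pointwise to functions and vectors.

A function $f:\mathbb M\to\mathbb M$ is *continuous* if it preserves least upper bounds of ascending sequences. It is *distributive* if it is continuous and preserves $+$ and $0$. It is *decreasing* if $f\le id$.

The sum of a countable family is the least upper bound of its finite subsums. By continuity, such sums can be reordered and regrouped, and distributive functions commute with them. We write $km$ for the sum of $k$ copies of $m$, and
$$
\omega m \triangleq m+m+\cdots,\qquad f^*\triangleq\sum_{k\ge0}f^k .
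$$
Regrouping gives $m+\omega m=\omega m=\omega(\omega m)$. We say that $t$ *absorbs* $u$ if $t+u=t$.

**Lemma 1 (Absorption).** *A value $t$ absorbs $u$ if and only if $\omega u\le t$. In that case every $t'\ge t$ absorbs every $u'\le u$. The values absorbed by $t$ are closed under countable sums.*

A value $m$ is *cancellable* if $m+a=m+b$ implies $a=b$. Cancellable values are closed downwards and under finite sums, and they absorb only $0$.

**Flow graphs.** A flow graph $h=(X,E,in)$ has a finite node set $X\subseteq\mathbb N$, a continuous function $E_{(x,y)}$ for each $(x,y)\in X\times\mathbb N$, and an inflow $in:(\mathbb N\setminus X)\times X\to\mathbb M$. Absent edges carry the zero function. We call $h$ distributive or decreasing if all its edge functions are. We write $n=|X|$.

Put $in_x\triangleq\sum_{z\notin X}in(z,x)$. For $\sigma:X\to\mathbb M$, put $(A\sigma)(y)\triangleq\sum_{x\in X}E_{(x,y)}(\sigma(x))$. The flow $h.flow$ is the least solution of
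$$
\sigma(y)=in_y+(A\sigma)(y)\qquad(y\in X).
$$
An *exit* is a pair $e=(y,z)$ with $y\in X$ and $z\notin X$. The *outflow* at $e$ is $E_e(h.flow(y))$. The transfer function $tf(h)$ maps an inflow $in'$ to the outflow of $(X,E,in')$.

We write $h_1=_{ctx}h_2$ if the two graphs have the same nodes and the same inflow $in$, and $tf(h_1)(in')=tf(h_2)(in')$ for all $in'\le in$. The edge functions of $h_i$ are denoted by $E^i$. The set $odif$ consists of the nodes with an outgoing edge whose label differs between $h_1$ and $h_2$.

**Paths.** A *walk* is a non-empty finite sequence of nodes in $X$. Its length is its number of edges, and it is *simple* if no node repeats. A *simple cycle* is a walk of positive length whose first and last nodes coincide and which has no other repetition. A walk is *looped* if cutting out one simple cycle leaves a simple walk. Looped walks have length less than $2n$.

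Let $Walks(x,y)$ be the set of walks from $x$ to $y$. Appending an exit $e=(y,z)$ to these walks gives the set $Paths(x,e)$. A path is simple or looped if its walk is. These sets depend only on $X$.

For a walk or path $p$, let $E_p$ be the composition of its edge functions in the order of traversal. It is $id$ for length zero. For a set $P$, let $E_P\triangleq\sum_{p\in P}E_p$. If $h$ is distributive, Kleene's theorem shows that its flow under $in'$ is $A^*$ applied to the vector $(in'_x)_{x\in X}$. Expanding the powers of $A$ gives the closed form of [11]:
$$
flow(y)=\sum_{x\in X}E_{Walks(x,y)}(in'_x),\qquad
tf(h)(in')(e)=\sum_{x\in X}E_{Paths(x,e)}(in'_x). \tag{1}
$$

The result we improve combines the Path Replacement Principle and the Simple Paths theorem of [11].

**Theorem (Meyer, Wies, and Wolff).** *Let addition be idempotent, and let $h_1,h_2$ be distributive, decreasing flow graphs with the same nodes. Then $tf(h_1)=tf(h_2)$ if and only if the following condition and its mirror image hold. For each $x\in odif$, each exit $e$, and each simple $p\in Paths(x,e)$, some set $Q\subseteq Paths(x,e)$ of simple paths satisfies $E^1_p\le E^2_Q$.*

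## 3 Saturating Functions

The following property of cycles takes the place of idempotence.

**Definition 1.** A distributive function $f$ is *saturating* if $\omega f\le f^*\le\omega\,id$. A flow graph is *saturating* if it is distributive and $E_c$ is saturating for every simple cycle $c$.

The first inequality says that whatever one traversal of the cycle delivers is delivered infinitely often in total. The second holds for every decreasing function. Distributive acyclic graphs are saturating, because their cycle functions are zero.

Call a flow monoid *discrete* if it is a product of flow monoids, each of which is idempotent or has fewer than $2^{\aleph_0}$ elements. The product may have any number of factors.

**Theorem 1 (Saturation).** *Over a discrete flow monoid, every distributive, decreasing function is saturating. Hence every distributive, decreasing flow graph is saturating.*

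**Example 1.** The following monoids are discrete and not idempotent.

1. *Path counts* form the monoid $\mathbb N_\infty=(\mathbb N\cup\{\infty\},+,0)$. Its distributive functions are the multiplications by constants. All of them are saturating, including those that are not decreasing.
2. *Multisets of keys* form the monoid $\mathbb N_\infty^K$, for any set $K$. Deleting the keys outside a given set is distributive and decreasing.
3. *Counts of shortest paths* consist of a zero and pairs $(d,c)$ of a distance $d\in\mathbb N$ and a count $c\in\{1,2,\dots,\infty\}$. Addition keeps the pair with the smaller distance and adds the counts on a tie. The maps $(d,c)\mapsto(d+w,c)$ with $w\in\mathbb N$ are distributive and decreasing. ∎

Theorem 1 follows from two lemmas. The first rules out series that behave like $\frac12+\frac14+\cdots$. Such a series has a sparse subsequence whose subsums are pairwise distinct.

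**Lemma 2 (Subsums).** *Let $u_0\ge u_1\ge\cdots$ in a flow monoid $\mathbb M$. If $\sum_k u_k$ absorbs none of the $u_k$, then $|\mathbb M|\ge2^{\aleph_0}$.*

For a decreasing $f$, we write $m=f(m)+g$ and apply Lemma 2 to the sequence $f^k(g)$. This yields absorption at some index $k$, which could depend on $f$ and $m$. A finite test needs a uniform index. The second lemma shows that the index can always be lowered to one.

**Lemma 3 (Collapse).** *Let $f$ be distributive and decreasing over any flow monoid, and let $m=f(m)+g$. Then $f^*(g)\le m$. If $m$ absorbs $f^k(g)$ for some $k$, then $m$ absorbs $f(g)$ and $f^*(m)=m+\omega f(m)$.*

Neither discreteness nor decreasingness can be omitted from Theorem 1. Over $([0,\infty],+)$, the function $f(m)=m/2$ has $f^*(1)=2<\omega f(1)$. Over $(\mathbb N\cup\{\infty\},\max)$, the function that fixes $0$ and increments all other values has $f^*(1)=\infty$, whereas $\omega 1=1$.

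## 4 Comparing Transfer Functions

### 4.1 Path Replacement

In a saturating graph, every non-simple walk counts with infinite multiplicity. The exact number of such walks is then irrelevant, and the short ones represent all others.

**Theorem 2 (Finite Closed Form).** *Let $h$ be saturating and $x,y\in X$. Then $E_{Walks(x,y)}$ absorbs $E_w$ for every non-simple $w\in Walks(x,y)$. Moreover,*
$$
E_{Walks(x,y)}=\sum_{w\text{ simple}}E_w+\omega\sum_{w\text{ looped}}E_w,
\qquad
A^*=\sum_{k<n}A^k+\omega\sum_{n\le k<2n}A^k,
$$
*where $w$ ranges over $Walks(x,y)$.*

These expressions still contain the infinite sum $\omega$. It can be eliminated from comparisons, because $\omega d$ is the least value that absorbs $d$. Define
$$
Rep(a,b;c,d)\;\triangleq\;\forall u.\ \ u+d=u\ \Rightarrow\ \big(a\le c+u\ \wedge\ c+u+b=c+u\big).
$$

**Lemma 4.** *$Rep(a,b;c,d)$ holds if and only if $a+\omega b\le c+\omega d$.*

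**Definition 2.** Let $h_1,h_2$ have the same nodes. For a node $x$ and an exit $e$, let $S_i$ be the sum of the $E^i_p$ over the simple paths in $Paths(x,e)$. Let $L_i$ be the corresponding sum over the looped paths. *Bounded replacement* of $h_1$ by $h_2$ holds if, for all $x\in odif$ and all exits $e$,
$$
\forall m.\quad Rep\big(S_1(m),L_1(m);\,S_2(m),L_2(m)\big).
$$

For each $x$ and $e$, this is a finite formula with two universally quantified variables. It mentions only addition, the order, and the edge functions. We can now state the main result.

**Theorem 3 (Path Replacement without Idempotence).** *Let $h_1,h_2$ be distributive flow graphs with the same nodes.*

*(i) Over any flow monoid, $tf(h_1)\le tf(h_2)$ if and only if, for all $x\in odif$ and all exits $e$, every finite $P\subseteq Paths(x,e)$ has some $Q\subseteq Paths(x,e)$ with $E^1_P\le E^2_Q$.*

*(ii) Suppose that the monoid is discrete and both graphs are decreasing, or more generally that both graphs are saturating. Then $tf(h_1)\le tf(h_2)$ if and only if bounded replacement of $h_1$ by $h_2$ holds. In particular, $tf(h_1)=tf(h_2)$ if and only if bounded replacement holds in both directions.*

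Part (i) adapts the argument of [11], which splits a path at its first modified node. Part (ii) is the finite test and needs the results of Section 3.

To recover the theorem of [11], let addition be idempotent and the edges decreasing. Then $\omega L_i=L_i\le S_i$, so bounded replacement says $S_1\le S_2$. By idempotence, this inequality can be checked for each simple path separately.

**Example 2.** Over $\mathbb N_\infty$, let $h_2$ be a single node with one exit labeled $id$. Let $h_1$ additionally have a self-loop labeled $id$. Then $S_1=S_2=L_1=id$ and $L_2=0$. The simple paths agree, but $m=1$ and $u=0$ refute bounded replacement of $h_1$ by $h_2$. ∎

### 4.2 Contextual Equivalence

Framing needs only contextual equivalence, which can hold when the transfer functions differ. For an example over $(\{0,1\},\vee)$, take identity edges $r\to x$, $r\to y$, $x\to y$, an identity exit from $y$, and inflow only at $r$. Deleting $x\to y$ gives a contextually equivalent graph, although the path from $x$ has no replacement.

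The next theorem tests contextual equivalence exactly and does not enumerate paths. Its second part also covers finite real-valued flows, to which Theorem 1 does not apply.

**Theorem 4 (Polynomial-Size Tests).** *Let $h_1,h_2$ be distributive, with the same $n$ nodes and the same inflow. Assume that the total number $s$ of nodes, non-zero edges, and non-zero inflow entries is finite. Consider sentences over $0,+,\le$, the edge functions, and the inflow values.*

*(i) If both graphs are saturating, each of $h_1=_{ctx}h_2$ and $tf(h_1)=tf(h_2)$ is equivalent to a universal sentence with $O(ns)$ symbols.*

*(ii) If all flow values of both graphs are cancellable, $h_1=_{ctx}h_2$ is equivalent to a universal sentence with $O(s)$ symbols that uses these flow values as further constants.*

*The sentences can be constructed in polynomial time.*

In both cases, a single satisfiability query for a quantifier-free formula decides contextual equivalence.

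### 4.3 Limits of Finite Path Formulas

One might hope to handle further decreasing functions by admitting longer paths. This is impossible even for a single node with a loop $f$, whose walks sum to $f^*$.

**Theorem 5 (Dichotomy).** *Over any flow monoid, let $F$ be a set of distributive, decreasing functions that contains $0$ and $id$ and is closed under composition. The following are equivalent.*

*(i) Every $f\in F$ is saturating.*

*(ii) For all $h_1,h_2$ with the same nodes and labels in $F$, bounded replacement of $h_1$ by $h_2$ is equivalent to $tf(h_1)\le tf(h_2)$.*

*(iii) There are $k\in\mathbb N$ and $c_0,\dots,c_k\in\mathbb N\cup\{\omega\}$ such that $f^*=\sum_{i\le k}c_if^i$ for all $f\in F$.*

The theorem does not exclude finite tests of other kinds, such as Theorem 4(ii). For distributive graphs that are not saturating and whose flows are not cancellable, we have only the infinite criterion of Theorem 3(i).

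## 5 Computing Footprints

Let $h_1,h_2$ have the same nodes $X$ and the same inflow. For $Z\subseteq X$, the *restriction* $h|_Z$ has the nodes $Z$ with their outgoing edges. Its inflow at $(a,x)$ is $in(a,x)$ for $a\notin X$, and $E_{(a,x)}(h.flow(a))$ for $a\in X\setminus Z$. The set $Z$ is a *footprint* if
$$
h_1|_Z=_{ctx}h_2|_Z\qquad\text{and}\qquad h_1|_{X\setminus Z}=h_2|_{X\setminus Z}.
$$
We use two facts from [11, Lemmas 3 and 4].

- **(F1)** If $Z$ is a footprint and $Z\subseteq Z'\subseteq X$, then $Z'$ is a footprint.
- **(F2)** The flow of $h|_Z$ is the flow of $h$ restricted to $Z$.

Restrictions of saturating graphs are saturating. Given two such graphs with finite $s$ and their flows, Theorem 4 thus provides an exact *footprint test* for each $Z$.

By (F1), such a test immediately gives a complete algorithm. First test $X$; if the test fails, no footprint exists. Otherwise visit each node once and remove it if the remaining set is still a footprint. After $n+1$ tests, this yields a footprint of which no proper subset is a footprint.

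That footprint need not have minimum size. For saturating graphs with cancellable flows, we can describe all footprints at once.

**Theorem 6 (Pairs Suffice).** *Let $h_1,h_2$ be distributive. Suppose that $h_1$ is saturating and that its flow and outflow values are cancellable. For $R\subseteq X$, the set $X\setminus R$ is a footprint if and only if $X\setminus R'$ is a footprint for all $R'\subseteq R$ with $|R'|\le2$.*

The assumptions hold for distributive graphs over $\mathbb N_\infty$ whenever the flow and outflow of $h_1$ are finite.

Define the *conflict graph* on $X$ to have an edge $\{a,b\}$ whenever $X\setminus\{a,b\}$ is not a footprint. Loops $a=b$ are allowed.

**Corollary 1 (Minimum Footprints).** *Under the assumptions of Theorem 6, suppose that a footprint exists, and let $k$ be the minimum size of one. Then the footprints are exactly the vertex covers of the conflict graph. After $O(n^2)$ footprint tests, a footprint of size at most $2k$ can be found in polynomial time, and one of size $k$ in time $2^kn^{O(1)}$.*

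**Proposition 1 (Hardness).** *Deciding whether there is a footprint of at most a given size is NP-hard, even for acyclic graphs over $\mathbb N_\infty$ with finite flows and labels $0$ and $id$.*

**Example 3.** Cancellability cannot be omitted from Theorem 6. Over $(\{0,1\},\vee)$, let $h_2$ have inflow $1$ at $x$, identity edges $x\to w_i\to y$ for $i=1,2,3$, and an identity exit from $y$. Let $h_1$ also have the identity edge $x\to y$. Each set $\{x,y,w_i\}$ is a footprint. The set $\{x,y\}$ is not, because inflow at $x$ alone reaches the exit from $y$ only in the restriction of $h_1$. ∎

## 6 Related Work

The closest work is [11]. From it we take the definitions, the path sum (1), the reduction to modified nodes, and facts (F1) and (F2). It comes with an implementation, whereas our results are theoretical.

The earlier frameworks use semirings [8] and cancellative monoids [9]. The latter compares path sums under acyclicity assumptions and has a different notion of footprint. Later work treats unbounded footprints by approximating their context [12] and uses flows in shape analysis [15]. We know of no exact finite test in this line of work for cyclic graphs over general countable monoids.

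Path sums are also the subject of the algebraic path problem. For idempotent addition and decreasing labels, it is classical that $n$ iterations suffice [3], so that case of Theorem 4(i) follows from known techniques. Elimination algorithms [10] apply more widely, but they take the star of a function as a primitive operation.

Finite convergence has been studied for $k$-closed and stable semirings [13, 1]. Frisk et al. [4] use absorption arguments to show that linear systems over commutative $p$-stable semirings converge in $(2p+1)n$ iterations. Stability forces $(p+1)u=(p+2)u$ and thus excludes $\mathbb N_\infty$. In our setting, the iteration need not terminate.

For $\mathbb N_\infty$ itself, it is well known that cycles account for infinite counts. Related results appear in work on provenance [5] and on rational power series [2]. What Theorems 1 and 2 add is that, for distributive and decreasing labels, countability alone forces this behavior. Lemma 1 is familiar from Tarski's cardinal algebras [14]. Lemma 2 is an analogue, without subtraction or a metric, of the classical fact that a convergent series of positive reals has continuum many subsums [6].

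## References

1. M. Abo Khamis, H. Q. Ngo, R. Pichler, D. Suciu, Y. R. Wang. Convergence of Datalog over (pre-)semirings. PODS 2022. arXiv:2105.14435.
2. S. L. Bloom, Z. Ésik. Axiomatizing rational power series. arXiv:0712.1337, 2007.
3. B. A. Carré. An algebra for network routing problems. J. Inst. Math. Appl. 7, 1971.
4. S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.
5. T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. PODS 2007.
6. S. Kakeya. On the partial sums of an infinite series. Sci. Rep. Tôhoku Imp. Univ. 3, 1914.
7. R. M. Karp. Reducibility among combinatorial problems. In: Complexity of Computer Computations, 1972.
8. S. Krishna, D. Shasha, T. Wies. Go with the flow: compositional abstractions for concurrent data structures. POPL 2018. arXiv:1711.03272.
9. S. Krishna, A. J. Summers, T. Wies. Local reasoning for global graph properties. ESOP 2020. arXiv:1911.08632.
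10. D. J. Lehmann. Algebraic structures for transitive closure. Theoret. Comput. Sci. 4, 1977.
11. R. Meyer, T. Wies, S. Wolff. Make flows small again: revisiting the flow framework. TACAS 2023. arXiv:2304.04886.
12. R. Meyer, T. Wies, S. Wolff. Context-aware separation logic. arXiv:2307.15549, 2023.
13. M. Mohri. Semiring frameworks and algorithms for shortest-distance problems. J. Autom. Lang. Comb. 7, 2002.
14. A. Tarski. Cardinal Algebras. Oxford University Press, 1949.
15. S. Wolff, E. Gupta, Z. Esen, H. Hojjat, P. Rümmer, T. Wies. Arithmetizing shape analysis. arXiv:2408.09037, 2024.

## A Proofs of Section 2

**Proof of Lemma 1.** If $t+u=t$, then $ku\le t+ku=t$ for all finite $k$, so $\omega u\le t$. Conversely, $t=\omega u+d$ implies $t+u=t$. The second claim follows from $\omega u'\le\omega u\le t\le t'$. Finally, $t$ absorbs each finite sum of values that it absorbs, and continuity of addition extends this to countable sums. ∎

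## B Proofs of Section 3

**Proof of Lemma 2.** Let $t=\sum_ku_k$. By Lemma 1, $\omega u_k\not\le t$ for all $k$. So there are integers $1\le N_0\le N_1\le\cdots$ with $N_ku_k\not\le t$. Define
$$
k_0=0,\qquad k_{j+1}=k_j+N_{k_j},\qquad v_j=u_{k_j}.
$$
We show that the sums $s_I=\sum_{j\in I}v_j$, for $I\subseteq\mathbb N$, are pairwise distinct.

Suppose that $s_I=s_J$ with $I\ne J$. Let $j$ be the least index at which the sets differ, say $j\in I\setminus J$. Put
$$
a=\sum_{i\in I,\ i<j}v_i,\qquad r=\sum_{i>j}v_i .
$$
Then $a+v_j\le s_I=s_J\le a+r$. It follows that $a+Nv_j\le a+Nr$ for all finite $N$, the induction step being
$$
a+(N+1)v_j\le a+Nr+v_j\le a+(N+1)r .
$$

Take $N=N_{k_j}$. For each $i>j$, at least $N$ indices $k$ satisfy $k_{i-1}<k\le k_i$, and each of them has $u_k\ge v_i$. Hence $Nr\le\sum_{k>k_j}u_k$. Also $a\le\sum_{k\le k_j}u_k$. Therefore $Nv_j\le a+Nr\le t$, which contradicts the choice of $N_{k_j}$. ∎

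**Proof of Lemma 3.** Applying $f^i$ to $m=f(m)+g$ gives
$$
f^i(m)=f^{i+1}(m)+f^i(g). \tag{2}
$$
Thus $m=f^j(m)+\sum_{i<j}f^i(g)$ for all $j$, and so $f^*(g)\le m$.

Now suppose that $m$ absorbs $f^k(g)$. If $k\le1$, then $m$ absorbs $f(g)$ by Lemma 1. For larger $k$, it suffices by downward induction to prove the following claim.

*If $r\ge1$ and $m$ absorbs $f^{r+1}(g)$, then $m$ absorbs $f^r(g)$.*

Since $f$ is decreasing, we can choose $g_0=g,g_1,g_2,\dots$ with $g_i=f(g_i)+g_{i+1}$. Then
$$
g=g_i+\sum_{l<i}f(g_l)\qquad\text{for all }i. \tag{3}
$$
Applying $f^r$ yields $f^r(g)=f^r(g_i)+a_i$, where $a_i=\sum_{l<i}f^{r+1}(g_l)$. Since $g_l\le g$, Lemma 1 shows that $m$ absorbs every $a_i$. For each finite $j$, we obtain
$$
j\,f^r(g)=\sum_{i<j}f^r(g_i)+\sum_{i<j}a_i
\ \le\ \sum_{i<j}f(g_i)+\sum_{i<j}a_i
\ \le\ m+\sum_{i<j}a_i=m .
$$
The first inequality uses $r\ge1$. The second uses (3) and $g\le m$. Hence $\omega f^r(g)\le m$, which proves the claim.

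So $m$ absorbs $f(g)$, and with it $f^i(g)$ for every $i\ge1$. Adding $m$ to (2) gives $m+f^i(m)=m+f^{i+1}(m)$ for $i\ge1$. Consequently $m+f^i(m)=m+f(m)$ for all $i\ge1$. Replacing one summand at a time, we get
$$
m+f(m)+\dots+f^j(m)=m+j\,f(m).
$$
Taking least upper bounds over $j$ gives $f^*(m)=m+\omega f(m)$. ∎

**Proof of Theorem 1.** Let $f$ be distributive and decreasing. Then $f^*\le\omega\,id$, and it remains to prove $\omega f\le f^*$. If addition is idempotent, then $\omega f=f\le f^*$.

Suppose that $|\mathbb M|<2^{\aleph_0}$. Given $m$, choose $g$ with $m=f(m)+g$. The sequence $f^k(g)$ is descending, so by Lemma 2 its sum $f^*(g)$ absorbs some $f^k(g)$. By Lemma 3, $f^*(g)\le m$, so $m$ absorbs $f^k(g)$ too. The same lemma then gives $f^*(m)\ge\omega f(m)$.

Now let $\mathbb M=\prod_i\mathbb M_i$, with each factor of one of these two kinds. The order and all sums are componentwise. Fix $i$ and write $m=m'+m''$, where $m'$ vanishes outside component $i$ and $m''$ vanishes in component $i$. Since $f(m'')\le m''$, we have $f(m)_i=f(m')_i$. So $f$ acts on each factor separately, by a distributive and decreasing function. The inequality follows componentwise.

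The claim about graphs holds because distributive, decreasing functions are closed under composition. ∎

## C Proofs of Section 4

**Proof of Theorem 2.** Write $W=E_{Walks(x,y)}$. A non-simple walk $w\in Walks(x,y)$ consists of a walk $w_1$, a simple cycle $c$, and a walk $w_2$, joined at their end nodes. Let $w^{(j)}$ be the walk that traverses $c$ exactly $j$ times at this position. These walks are distinct, so saturation gives
$$
W\ \ge\ \sum_{j\ge0}E_{w^{(j)}}=E_{w_2}\circ E_c^*\circ E_{w_1}\ \ge\ \omega E_w .
$$
Thus $W$ absorbs $E_w$. From $E_c\le E_c^*\le\omega\,id$ we also get
$$
\omega E_w\le\omega E_{w^{(0)}} . \tag{4}
$$

Let $U\subseteq Walks(x,y)$ be a set of non-simple walks. Let $V\subseteq U$ be such that each walk in $U$ reduces to one in $V$ by cutting out zero or more simple cycles. By Lemma 1, $W$ absorbs $\omega E_U$. Hence
$$
W=W+\omega E_U=E_{Walks(x,y)\setminus U}+\omega E_U .
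$$
Repeated use of (4) gives $\omega E_w\le\omega E_V$ for each $w\in U$. By Lemma 1, $\omega E_V$ absorbs each such $E_w$ and therefore absorbs $E_U$. So $\omega E_U\le\omega E_V$. The reverse inequality holds since $V\subseteq U$. We conclude that
$$
W=E_{Walks(x,y)\setminus U}+\omega E_V .
$$

For the first formula, let $U$ contain all non-simple walks and $V$ the looped ones. To reduce a walk, cut out simple cycles and stop one step before it becomes simple.

For the second formula, let $U$ contain the walks of length at least $n$, all of which are non-simple. Let $V$ contain those among them of length less than $2n$. A simple cycle has length at most $n$, so successive cuts cannot skip this range. The formula follows because the $(x,y)$ entry of $A^k$ is the sum over the walks of length $k$. ∎

**Proof of Lemma 4.** Assume that $a+\omega b\le c+\omega d$ and $u+d=u$. Then $\omega d\le u$, so $a+\omega b\le c+u$. This gives $a\le c+u$, and by Lemma 1 the value $c+u$ absorbs $b$.

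Conversely, instantiate $Rep$ with $u=\omega d$, and put $t=c+\omega d$. Then $a\le t$, and $t$ absorbs $b$ and hence $\omega b$. Therefore $a+\omega b\le t+\omega b=t$. ∎

**Proof of Theorem 3.** Put $T_i(x,e)=E^i_{Paths(x,e)}$. By (1), $tf(h_1)\le tf(h_2)$ holds if and only if
$$
T_1(x,e)\le T_2(x,e) \tag{5}
$$
for all $x\in X$ and all exits $e$. For necessity, use inflows with a single non-zero entry.

It suffices to require (5) for $x\in odif$. To see this, fix any $x$ and $e$, and split each path at its first node in $odif$, if there is one. Distributivity gives
$$
T_i(x,e)=B+\sum_{d\in odif}T_i(d,e)\circ C_d .
$$
Here $B$ is the sum over the paths that avoid $odif$. The function $C_d$ is the sum over the walks from $x$ to $d$ that meet $odif$ only at their last position. All edges involved in $B$ and $C_d$ start outside $odif$, so these functions do not depend on $i$. Hence (5) for the nodes in $odif$ implies (5) for $x$.

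(i) The function $T_1(x,e)$ is the pointwise least upper bound of the $E^1_P$ with $P$ finite. The function $T_2(x,e)$ is the largest of the $E^2_Q$. So the stated condition is equivalent to (5) on $odif$.

(ii) By Theorem 1, we may assume that both graphs are saturating. Composing the first formula of Theorem 2 with $E^i_e$ gives $T_i(x,e)=S_i+\omega L_i$. By Lemma 4, bounded replacement is equivalent to (5) on $odif$. ∎

**Proof of Theorem 4.** Introduce a universally quantified variable $in'(z,x)$ for each non-zero inflow entry, with the premise $in'(z,x)\le in(z,x)$. All other entries of an inflow below $in$ are zero. Let $\iota'$ be the vector of the sums $in'_x$, and let $A_i$ be the operator $A$ of $h_i$.

(i) Introduce universally quantified vectors $\sigma_{i,k}$ for $i\in\{1,2\}$ and $k<2n$. Add the premises $\sigma_{i,0}=\iota'$ and $\sigma_{i,k}=A_i\sigma_{i,k-1}$ for $0<k<2n$. For each exit $e=(y,z)$ that is non-zero in either graph, form the terms
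$$
a_i=E^i_e\Big(\sum_{k<n}\sigma_{i,k}(y)\Big),\qquad
b_i=E^i_e\Big(\sum_{n\le k<2n}\sigma_{i,k}(y)\Big).
$$
By Theorem 2, the premises imply $tf(h_i)(in')(e)=a_i+\omega b_i$. As the conclusion, take the conjunction over these exits of
$$
Rep(a_1,b_1;a_2,b_2)\ \wedge\ Rep(a_2,b_2;a_1,b_1).
$$
By Lemma 4, the resulting sentence expresses $h_1=_{ctx}h_2$. The quantifiers in $Rep$ occur positively, so the sentence is universal.

There are $O(n)$ vector equations of size $O(s)$, and at most $s$ conjuncts of size $O(n)$. To express $tf(h_1)=tf(h_2)$, let $\iota'$ be a vector of unconstrained variables instead.

(ii) Let $h$ be either graph, with flow $\varphi$, and let $in'\le in$. We claim that $A^*\iota'$ is the only solution of $\sigma=\iota'+A\sigma$ with $\sigma\le\varphi$.

Write the vector of the $in_x$ as $\iota'+\iota''$. Then $\varphi=A^*\iota'+A^*\iota''$, so $A^*\iota'$ is such a solution. Let $\sigma$ be any such solution, and write $\varphi=\sigma+\tau$. The flow equation gives
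$$
\sigma+\tau=\iota'+\iota''+A\sigma+A\tau=\sigma+\iota''+A\tau .
$$
The entries of $\sigma$ are cancellable, so $\tau=\iota''+A\tau$ and hence $\tau\ge A^*\iota''$. Since $A^*\iota'$ is the least solution of its equation, $\sigma=A^*\iota'+\rho$ for some $\rho$. Then $\varphi=\sigma+\tau\ge\varphi+\rho$. So $\varphi$ absorbs $\rho$, which forces $\rho=0$ and proves the claim.

The required sentence quantifies over $in'\le in$ and over $\sigma_i\le h_i.flow$ with $\sigma_i=\iota'+A_i\sigma_i$. It asserts that $E^1_e(\sigma_1(y))=E^2_e(\sigma_2(y))$ at every exit $e=(y,z)$ that is non-zero in either graph. It has $O(s)$ symbols. ∎

**Proof of Theorem 5.** Assume (i). Since $F$ is closed under composition, all graphs labeled in $F$ are saturating. Theorem 3 gives (ii). Theorem 2 for a single node gives $f^*=id+\omega f$, and hence (iii).

Assume (ii), and let $f\in F$. Consider two graphs on one node with one exit. In $h_1$, label the loop by $id$ and the exit by $f$. In $h_2$, label the loop by $f$ and the exit by $id$. Then
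$$
S_1+\omega L_1=\omega f\le id+\omega f=S_2+\omega L_2,
$$
so bounded replacement holds. By (ii), $tf(h_1)\le tf(h_2)$, which means $\omega f\le f^*$. As $f$ is decreasing, (i) follows.

Assume (iii). We first find an $r$ such that $\omega f^r\le f^*$ for all $f\in F$. If some $c_r$ equals $\omega$, that index works. Otherwise let $r=\sum_ic_i$. The case $f=id$ then gives $\omega\,id=r\,id$, and so
$$
\omega f^r=rf^r\le f+\dots+f^r\le f^* .
$$
Now let $f\in F$ and $m=f(m)+g$. By Lemma 3, $\omega f^r(g)\le f^*(g)\le m$. Hence $m$ absorbs $f^r(g)$, and Lemma 3 yields $\omega f(m)\le f^*(m)$. This proves (i). ∎

## D Proofs of Section 5

**Proof of Theorem 6.** Necessity is (F1). We prove sufficiency in three steps.

*Step 1: local and global transfer.* Call $Z\subseteq X$ *admissible* if $h_1|_{X\setminus Z}=h_2|_{X\setminus Z}$. For such a set, (F2) shows that the two flows agree on $X\setminus Z$. Hence $h_1|_Z$ and $h_2|_Z$ have the same inflow $\beta$. Let $t_i=tf(h_i|_Z)$.

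Define a map $\Phi$ from outflows of $Z$ to inflows of $Z$ as follows. Give $h_1|_{X\setminus Z}$ the entries with targets in $X\setminus Z$ as its only inflow. Of the resulting outflow, keep the entries with targets in $Z$. Set the entries with sources outside $X$ to zero.

By (1), the maps $t_i$, $\Phi$, and $K_i=\Phi\circ t_i$ preserve countable sums. By (F2) and admissibility, the inflow that $t_i(\beta)$ supplies to $X\setminus Z$ is at most the inflow of $h_1|_{X\setminus Z}$. Therefore $K_i(\beta)\le\beta$, and $K_i$ maps inflows below $\beta$ to inflows below $\beta$.

Let $G_i=t_i\circ K_i^*$. A walk in $X$ between two nodes of $Z$ splits uniquely into maximal segments inside and outside $Z$. The term $t_i\circ K_i^k$ accounts for the walks with $k$ segments outside. So for every inflow $j$ of $Z$ and all $y\in Z$ and $b\notin Z$,
$$
G_i(j)(y,b)=\sum_{a\notin Z,\ x\in Z}E^i_{(y,b)}\Big(E^i_{Walks(x,y)}\big(j(a,x)\big)\Big), \tag{6}
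$$
where the walks range over all of $X$.

If $Z$ is a footprint, then $t_1=t_2$ below $\beta$. Hence $K_1=K_2$ and $G_1=G_2$ below $\beta$.

*Step 2: pairs determine the global transfer.* Let $Z=X\setminus R$, where $R$ satisfies the condition of the theorem. For each $w\in R$, the set $X\setminus\{w\}$ is a footprint, so $h_1|_{\{w\}}=h_2|_{\{w\}}$. Thus $w$ has the same outgoing edges in both graphs and receives the same value from every other node. This makes $Z$ admissible.

Take $a,b\notin Z$, nodes $x,y\in Z$, and a value $m\le\beta(a,x)$. The set $X\setminus\{a,b\}$ is a footprint, and its inflow at $(a,x)$ is also $\beta(a,x)$. Apply Step 1 to this footprint and to the inflow with entry $m$ at $(a,x)$ and zero elsewhere. This gives
$$
E^1_{(y,b)}\big(E^1_{Walks(x,y)}(m)\big)=E^2_{(y,b)}\big(E^2_{Walks(x,y)}(m)\big).
$$
Summing these equations as in (6) shows that $G_1=G_2$ below $\beta$ for the set $Z$ itself. Since $K_i^*=id+\Phi\circ G_i$, we also have $K_1^*=K_2^*$ below $\beta$. For $j\le\beta$, it follows that $t_1(K_1^*j)=t_2(K_2^*j)=t_2(K_1^*j)$. That is,
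$$
\sum_{k\ge0}t_1(K_1^kj)=\sum_{k\ge0}t_2(K_1^kj). \tag{7}
$$

*Step 3: cancellation.* Let $w$ be a non-simple walk from $x$ to $y$. By Theorem 2 and (1), the cancellable value $h_1.flow(y)$ absorbs $E^1_w(in_x)$. Hence $E^1_w(in_x)=0$.

By (1), each entry of $\beta$ is bounded by a sum of values $E^1_w(in_x)$, where $w$ leads from some $x$ to the target of that entry. Applying $K_1$ preserves this form and strictly lengthens the walks. Walks of length at least $n$ are non-simple, so $K_1^n(\beta)=0$.

We show by induction on $r$ that $t_1(j)=t_2(j)$ for all $j\le\beta$ with $K_1^rj=0$. For $r=0$ we have $j=0$. For $r>0$, the induction hypothesis applies to $K_1^kj$ for each $k\ge1$. So the summands with $k\ge1$ agree on the two sides of (7).

Only finitely many of these summands are non-zero, and each is at most $t_1(\beta)$. Every entry of $t_1(\beta)$ is an outflow value of $h_1$ or lies below a flow value of $h_1$, and is therefore cancellable. Cancelling these summands entrywise leaves $t_1(j)=t_2(j)$.

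The case $r=n$ covers all $j\le\beta$. So $h_1|_Z=_{ctx}h_2|_Z$, and $Z$ is a footprint. ∎

**Proof of Corollary 1.** By (F1), $X$ is a footprint. Theorem 6 then says that $Z$ is a footprint exactly if $X\setminus Z$ contains no edge of the conflict graph. Building this graph takes $O(n^2)$ tests.

The bounds now follow from the standard vertex cover algorithms. First select all nodes with loops. Adding the end points of a maximal matching of the remaining graph gives a cover of at most twice the minimum size. Alternatively, branch on the two end points of an uncovered edge, with an increasing bound on the depth. This finds a minimum cover in time $2^kn^{O(1)}$. ∎

**Proof of Proposition 1.** We reduce from vertex cover, which is NP-hard [7]. Let $\Gamma$ be a loopless undirected graph on a linearly ordered set $V$. Each $v\in V$ becomes a node with inflow $1$. For each edge $\{v,w\}$ with $v<w$, add four new nodes $a,b,c,d$ and the following identity edges:

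- in both graphs, $v\to a$, $v\to b$, $c\to w$, and $d\to w$;
- in $h_1$, $a\to c$ and $b\to d$;
- in $h_2$, $a\to d$ and $b\to c$.

Both graphs are acyclic. The nodes $a,b,c,d$ all carry the flow of $v$, so the two graphs have the same finite, positive flows.

Every footprint contains $a$ and $b$, whose edges differ. It also contains $c$ and $d$, which receive different values from $a$ in the two graphs. Let $Z$ be a set that contains all new nodes. Then $h_1|_{X\setminus Z}=h_2|_{X\setminus Z}$, and the restrictions to $Z$ have the same inflow $\beta$. We show that $Z$ is a footprint exactly if $Z\cap V$ covers $\Gamma$.

Suppose that an edge $\{v,w\}$ is uncovered. Consider the inflow with value $1$ at $(v,a)$ and zero elsewhere, which lies below $\beta$. The outflow at $(c,w)$ is $1$ in $h_1|_Z$ and $0$ in $h_2|_Z$. So $Z$ is not a footprint.

Suppose that $Z\cap V$ is a cover, and fix an inflow below $\beta$. By induction along $V$, each $w\in Z\cap V$ has the same flow in both restrictions. Indeed, for each edge $\{v,w\}$ with $v<w$, the pair of values at $a,b$ is the same in both. The nodes $c,d$ receive this pair, possibly swapped, and deliver the same sum to $w$.

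The only non-zero exits of $Z$ are $(c,w)$ and $(d,w)$ with $w\notin Z$. In that case $v\in Z$, so $a$ and $b$ carry equal values and the swap has no effect. The outflows agree, and $Z$ is a footprint.

The minimum footprint size is therefore the minimum size of a vertex cover of $\Gamma$ plus four times its number of edges. ∎
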